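# When does the hierarchy of exchangeable equilibria terminate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite game whose symmetries act transitively on the players, the order $m$ exchangeable equilibria of Stein, Parrilo, and Ozdaglar decrease to the mixtures of symmetric Nash equilibria as $m\to\infty$. Viewing these equilibria as distributions over symmetric mixed profiles, we ask when the limit is reached at a finite order. With $n$ players, we show that from order $n+1$ on, the only profiles which occur are those where all strategies in use earn the same payoff. We then give a necessary and sufficient condition for termination, valid when there are two players or finitely many such profiles.

For a symmetric bimatrix game with $k$ strategies, the hierarchy terminates by order $\max\{3,k-1\}$ or not at all. This bound is sharp for every $k\geq2$, and deciding termination is coNP-complete. With three or more players there is no such bound, even for generic games with four strategies. In a generic game the same condition decides whether the sets of outcome distributions reach the convex hull of the symmetric Nash equilibria. When they do not, they approach it exponentially fast and no faster.

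## 1 Introduction

Between the correlated and the Nash equilibria of a symmetric game lies a hierarchy of convex sets introduced by Stein, Parrilo, and Ozdaglar [10]; see also [8]. A mediator secretly draws a symmetric mixed profile $x$ from a distribution $\mu$. He then uses $x$ to generate independent recommendations for $m$ simultaneous copies of the game. If no player gains by disobeying after seeing all $m$ of his own recommendations, the result is an *order $m$ exchangeable equilibrium*. Write $A_m$ for the set of such $\mu$ and $N$ for the set of symmetric Nash equilibria. We assume throughout that the symmetries act transitively on the players, in which case [10] shows that
$$A_1\supseteq A_2\supseteq A_3\supseteq\cdots,\qquad \bigcap_m A_m=\Delta(N).$$

The proof in [10] is statistical: a player with infinitely many recommendations learns $x$. It gives no information about whether the limit is attained, and we know of no earlier study of that question. The closest results concern the outcome distributions at order one. For symmetric bimatrix games these need not form a polytope, although with two strategies they form the convex hull of the symmetric Nash equilibria [9]. In this paper we determine when the hierarchy *terminates*, meaning that $A_m=\Delta(N)$ for some $m$, for all two-player games and for generic games with any number of players.

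Nash's conditions have two halves. The strategies in use must earn equal payoffs, and the unused ones must earn no more. We call a profile satisfying the first half an *equalizer*. This half requires no limit at all: in an $n$-player game every member of $A_{n+1}$ is concentrated on equalizers, however many strategies there are (Theorem 3.2). Order $n$ does not always suffice. In particular, for generic games the hierarchy consists of polytopes from order $n+1$ on.

The second half may never be enforced. Consider the symmetric bimatrix game with payoff matrix
$$B=\begin{bmatrix}1&0&0\\0&1&1\\2&-2&0\end{bmatrix}.$$
Playing strategy $1$ for sure is not an equilibrium, because strategy $3$ is a better reply. The profile $(\frac12,\frac12,0)$ is an equilibrium, and against it strategy $3$ is strictly worse. A player told to use strategy $1$ in every copy cannot rule out the second profile. So the mediator can use the first with small positive probability, whatever the value of $m$. In general we call a non-Nash equalizer $z$ *masked* if each better reply to $z$ is strictly suboptimal at some symmetric equilibrium whose support contains that of $z$.

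Our main result is that masking is the only obstruction to termination when there are two players (Theorem 5.2) or finitely many equalizers (Theorem 5.6). With two players and $k$ strategies, a hierarchy which terminates does so by order $\max\{3,k-1\}$. This is sharp, and deciding termination is coNP-complete. With three or more players, termination can occur arbitrarily late, even in generic games with four strategies.

For generic games the condition has a simple form. Restrict the game to an intersection of supports of symmetric equilibria; the hierarchy terminates if and only if no such restriction creates a new symmetric equilibrium. In these games the condition also decides whether the outcome distributions of a single copy reach the convex hull of the symmetric Nash equilibria. If they do not, the distance between the two sets is bounded above and below by decaying exponentials (Theorem 5.7). For generic two-player games we also find, up to a constant factor, the largest probability each equalizer can have at order $m$ (Theorem 5.5).

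Several ideas below have relatives elsewhere. Equalizers are the rest points of the replicator dynamics [2], and the deviation behind Theorem 3.2 is essentially Schlag's proportional imitation rule [7]. The sets $A_m$ are solution sets of expected variational inequalities in the sense of Zhang et al. [12], who also use a deviation whose gain is a sum of squares. In polynomial optimization, sum-of-squares hierarchies terminate generically under a compactness assumption [6], although deciding termination is hard [11]. Linear programming hierarchies often fail to terminate, because a polynomial with nonnegative coefficients which vanishes in the relative interior of a face vanishes on the whole face [3]. Masking is an obstruction of this last kind.

Section 2 fixes notation and writes the hierarchy as a system of inequalities. Section 3 treats equalizers, and Section 4 shows that masking prevents termination. We prove the converse statements in Section 5, first for two players and then for any number. Section 6 lists the cases left open.

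## 2 Background

We first put coordinates on the symmetric mixed profiles and then recall the hierarchy. Apart from Definition 2.5 and the examples, this section restates material from [10] in these coordinates.

### 2.1 Symmetric games

A game $\Gamma$ has $n\geq2$ players, finite strategy sets $C_i$, and utilities $u_i$ on $C=\prod_iC_i$. We write $\Delta(Y)$ for the Borel probability measures on $Y$ and $\delta_y$ for the point mass at $y$.

All our games come with a finite group $G$ acting on the players and on $\bigsqcup_iC_i$, such that $g\cdot C_i=C_{g\cdot i}$ and $u_{g\cdot i}(g\cdot s)=u_i(s)$. The action on the players is always assumed transitive. A mixed profile is **symmetric** if it is $G$-invariant.

Let $O_1,\dots,O_k$ be the orbits of $G$ on $\bigsqcup_iC_i$, and put $[k]=\{1,\dots,k\}$. Symmetric profiles correspond to points $x$ of the simplex $X=\Delta([k])$: player $i$ spreads probability $x_a$ uniformly over $O_a\cap C_i$. We call the elements of $[k]$ **strategies**. If $G$ permutes the players without relabeling their actions, as in a symmetric bimatrix game, these are the usual pure strategies. The vertices of $X$ are denoted $e_a$. The **outcome distribution** $\pi(x)\in\Delta(C)$ is the product distribution determined by $x$.

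Let $f_a(x)$ be the payoff to a player who uses an element of $O_a$ while the others follow $x$. By symmetry this is well defined, and it is a homogeneous polynomial of degree $n-1$. For the bimatrix game $(B,B^T)$ we have $f(x)=Bx$.

Conversely, any $k$ polynomials of degree at most $n-1$ on $X$ come from a game invariant under all permutations of the players. To obtain it, homogenize using $\sum_ax_a=1$ and take the symmetric coefficient tensors as utilities. We will specify examples in this way.

The **regret** for strategy $b$ at $x$ is
$$r_b(x)=f_b(x)-\sum_ax_af_a(x),$$
and $b$ is a **better reply** to $x$ if $r_b(x)>0$. The set $N$ of symmetric Nash equilibria consists of the profiles with no better reply. It is nonempty by Nash's Theorem [5]. An equilibrium $x$ is **quasi-strict** if $r_b(x)<0$ for all $b\notin\operatorname{supp}x$.

**Proposition 2.1.** *For every linear form $\ell$ and strategy $b$, the function $\ell(x)f_b(x)$ is a linear function of $\pi(x)$. Hence so is $r_b(x)$.*

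*Proof.* Fix $t\in O_b\cap C_1$. Then $x_af_b(x)=\sum_{s\in C:\,s_1\in O_a}\pi(x)(s)\,u_1(t,s_{-1})$. Take linear combinations, noting that $r_b=\sum_ax_a(f_b-f_a)$. ∎

### 2.2 Higher order exchangeable equilibria

**Definition 2.2** ([10]). Let $\mu\in\Delta(X)$ and $m\geq1$. Draw $x$ from $\mu$, then draw $m$ independent profiles from $\pi(x)$. We write $\mu\in A_m$ if the resulting distribution on $C^m$ is a correlated equilibrium of the game in which the same $n$ players play $m$ copies of $\Gamma$ and add their payoffs. These distributions on $C^m$ are the **order $m$ exchangeable equilibria**. We also put
$$P_m=\Big\{\int\pi(x)\,d\mu(x)\ \Big|\ \mu\in A_m\Big\},\qquad P_\infty=\operatorname{conv}\pi(N).$$

In the notation of [10], $P_m$ is $\operatorname{proj}(\mathrm{XE}^m_G(\Gamma))$ and $P_\infty$ is $\operatorname{conv}(\mathrm{NE}_G(\Gamma))$.

**Proposition 2.3.** *We have $\mu\in A_m$ if and only if*
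$$\int x^\beta\,(f_b-f_a)\,d\mu\leq0\tag{1}$$
*for all $a,b\in[k]$ and all monomials $x^\beta$ of degree $m$ divisible by $x_a$. In that case (1) also holds for monomials of lower degree divisible by $x_a$.*

*Proof.* Payoffs add over the copies, so it suffices to consider deviations in a single copy. Fix a list of recommendations to one player, with $\beta_c$ entries in $O_c$ for each $c$. Given $x$, this list has probability a constant times $x^\beta$ and is independent of the other players' recommendations. Replacing an entry in $O_a$ by one in $O_b$ therefore gains a positive multiple of the left side of (1). For the last claim, multiply by a power of $\sum_cx_c=1$ and expand. ∎

Thus the sets $A_m$ are convex and nested, and all contain $\Delta(N)$.

**Theorem 2.4** ([10, Theorem 5.1]). $\bigcap_mA_m=\Delta(N)$.

The attempt in [10] to prove $A_m\neq\emptyset$ without Nash's Theorem has a gap, described in the erratum to that paper. The gap does not affect Theorem 2.4, and we take Nash's Theorem for granted.

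**Definition 2.5.** The hierarchy **terminates by order $m$** if $A_m=\Delta(N)$. It **terminates** if this holds for some $m$.

We will follow two symmetric bimatrix games through the paper.

*Example 2.6.* The game in the introduction has $f_1=x_1$, $f_2=x_2+x_3$, and $f_3=2x_1-2x_2$. Its symmetric equilibria are $e_2$, $y=(\frac12,\frac12,0)$, and $(\frac12,\frac14,\frac14)$.

*Example 2.7.* Let $k\geq4$ and $\frac1{k-1}<c<\frac1{k-2}$. Put $f_a=x_a$ for $a<k$ and $f_k=c$. This is a stag hunt with $k-1$ kinds of stag, in which strategy $k$ is the hare.

## 3 Equalizers

Here we show that half of Nash's conditions hold exactly at an order depending only on the number of players.

### 3.1 Order $n+1$

**Definition 3.1.** A profile $x\in X$ is an **equalizer** if $f_a(x)=f_b(x)$ for all $a,b\in\operatorname{supp}x$. The set of equalizers is denoted $E$, and the set of those with support exactly $S$ is denoted $E_S$.

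Every symmetric equilibrium is an equalizer, and so is every vertex of $X$. If $x\in E$ and $x_a>0$, then $r_b(x)=f_b(x)-f_a(x)$.

**Theorem 3.2.** *If $m\geq n+1$ and $\mu\in A_m$, then $\mu(E)=1$.*

*Proof.* Fix $a\neq b$ and a monomial $p$ of degree $n-1$. The monomial $px_ax_b$ has degree $n+1$ and is divisible by both $x_a$ and $x_b$. We may therefore apply (1) to the deviation from $a$ to $b$ and also to the deviation from $b$ to $a$. This gives
$$\int p\,x_ax_b\,(f_b-f_a)\,d\mu=0.$$
By linearity the equation holds for every homogeneous polynomial $p$ of degree $n-1$, whatever the signs of its coefficients. Taking $p=f_b-f_a$ shows that the nonnegative function $x_ax_b(f_b-f_a)^2$ vanishes almost everywhere. ∎

**Corollary 3.3.** *Let $m\geq1$. A measure $\mu$ with $\mu(E)=1$ lies in $A_m$ if and only if*
$$\int p\,r_b\,d\mu\leq0\tag{2}$$
*for all strategies $b$ and all monomials $p$ of degree $m$. In that case (2) holds for every polynomial $p$ of degree at most $m$ with nonnegative coefficients. If $m\geq n+1$, then $A_m$ contains no other measures.*

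*Proof.* On $E$ we have $x^\beta(f_b-f_a)=x^\beta r_b$ whenever $x_a$ divides $x^\beta$. Apply Proposition 2.3, homogenization, and Theorem 3.2. ∎

*Example 2.6 (cont'd).* The only non-Nash equalizers are $e_1$ and $e_3$. Let $m\geq3$. Inequality (2) with $p=x_3^m$ and $b=2$ gives $\mu(e_3)=0$. The only other inequality with a positive term has $p=x_1^m$ and $b=3$. Hence
$$A_m=\big\{\mu\in\Delta(N\cup\{e_1\})\ \big|\ \mu(e_1)\leq2^{-m-1}\mu(y)\big\}.$$

*Example 2.7 (cont'd).* The equalizers which avoid the hare are the uniform distributions $u_T$ on nonempty sets $T\subseteq[k-1]$. The others put mass $c$ on each of at most $k-2$ stags and the rest on the hare. All are quasi-strict equilibria except $u_{[k-1]}$, to which the hare is a better reply.

The order in Theorem 3.2 cannot be lowered for any $n$.

*Example 3.4.* By counting dimensions, choose a nonzero polynomial $d$ of degree at most $n-1$ such that $\int_0^1t^j(1-t)^{n-j}d(t)\,dt=0$ for $1\leq j\leq n-1$. Choose its sign so that $\int_0^1t^nd(t)\,dt\geq0$. With $L>2\max_{[0,1]}|d|$, put
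$$f_1=0,\qquad f_2=d(x_2)-Lx_3,\qquad f_3=L(2x_3-1).$$

Let $\lambda$ be the uniform measure on the edge $x_3=0$. It satisfies all the inequalities (1) of degree $n$, except possibly the one with monomial $x_1^n$ and $(a,b)=(1,2)$. The point mass at the equilibrium $y=(\frac12,0,\frac12)$ satisfies that one strictly. So $\varepsilon\lambda+(1-\varepsilon)\delta_y\in A_n$ for small $\varepsilon>0$. Yet the edge contains only finitely many equalizers.

### 3.2 Generic games

**Definition 3.5.** A game is **generic** if $E$ is finite and every $x\in N$ is quasi-strict.

**Proposition 3.6.** *Fix the players, their strategy sets, and the action of $G$. In the vector space of games with this symmetry, the games which are not generic form a null set.*

*Proof.* Given $c\in\mathbb R^k$, add $c_a$ to the utility of any player who uses an element of $O_a$. This preserves the symmetry and replaces $f_a$ by $f_a+c_a$. The exceptional set is semialgebraic, hence measurable. By Fubini's Theorem it suffices to show that almost every $c$ makes a given game generic.

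For nonempty $S\subseteq[k]$, consider the map $(x,w)\mapsto(w-f_a(x))_{a\in S}$, defined for $x$ with support $S$ and $w\in\mathbb R$. Its domain and target both have dimension $|S|$. The equalizers of the perturbed game with support $S$ correspond to the fiber over $(c_a)_{a\in S}$. By Sard's Theorem almost every fiber is discrete, and a discrete semialgebraic set is finite. Given such a fiber and $b\notin S$, only finitely many values of $c_b$ make the regret for $b$ vanish at one of its points. ∎

**Corollary 3.7.** *If $E$ is finite and $m\geq n+1$, then $A_m$, $P_m$, and the set of order $m$ exchangeable equilibria are polytopes.*

*Proof.* Corollary 3.3 describes $A_m$ by finitely many linear inequalities in $\Delta(E)$. The other two sets are linear images of $A_m$. ∎

## 4 Masked equalizers

By Theorem 3.2, termination depends on which non-Nash equalizers can survive. We now describe some which survive at every order, and show that in generic games they affect the outcome distributions.

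### 4.1 An obstruction to termination

For nonempty $S\subseteq[k]$, let $N(S)$ be the set of $x\in N$ with $\operatorname{supp}x\supseteq S$.

**Definition 4.1.** Let $z\in E_S\setminus N$. A set $M\subseteq N(S)$ **masks** $z$ if for every better reply $b$ to $z$ there is an $x\in M$ with $r_b(x)<0$. We call $z$ **masked** if some set masks it.

One equilibrium per better reply is enough, so a masked equalizer is masked by a finite set. In Example 2.6, $\{y\}$ masks $e_1$, and this configuration persists under small changes of the payoff matrix. In Example 2.7 nothing is masked, since $N([k-1])$ is empty.

For $U\subseteq[k]$, let $\Gamma|U$ be the game in which only the strategies in $U$ are available.

**Proposition 4.2.** *Suppose every $x\in N$ is quasi-strict. Then $\Gamma$ has no masked equalizer if and only if the following holds: whenever $U\neq\emptyset$ is the intersection of the supports of one or more members of $N$, every symmetric equilibrium of $\Gamma|U$ lies in $N$.*

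*Proof.* Let $M\subseteq N$ be nonempty and let $U$ be the intersection of the supports of its members. By quasi-strictness, $M$ masks $z\in E\setminus N$ exactly when $U$ contains $\operatorname{supp}z$ and contains no better reply to $z$. This says that $z$ is an equilibrium of $\Gamma|U$. ∎

**Lemma 4.3.** *Suppose the finite set $M$ masks $z$, and let $\sigma$ be the uniform distribution on $M$. There are $c,\rho\in(0,1)$ such that*
$$\mu_m=c\rho^m\delta_z+(1-c\rho^m)\,\sigma$$
*lies in $A_m$ for every $m$. In particular, the hierarchy does not terminate.*

*Proof.* Choose $\rho\in(0,1)$ with $x_a\geq\rho$ for all $x\in M$ and $a\in\operatorname{supp}z$. Choose $c\in(0,\frac12]$ so that
$$c\,r_b(z)\leq\frac1{2|M|}\max_{x\in M}|r_b(x)|$$
for every better reply $b$ to $z$.

We check (2) for a monomial $p$ of degree $m$. Members of $M$ contribute nonpositive terms. The term from $z$ is positive only if $b$ is a better reply to $z$ and $p$ involves only variables in $\operatorname{supp}z$. It is then at most $c\rho^mr_b(z)$. In that case $p\geq\rho^m$ on $M$, so the term from the member of $M$ maximizing $|r_b|$ is at least as large in absolute value. ∎

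### 4.2 Outcome distributions

Lemma 4.3 does not by itself give $P_m\neq P_\infty$, since a different mixture of equilibria could have the same outcome distribution as $\mu_m$. In a generic game we can prevent this by choosing $M$ carefully. Let $\operatorname{dist}$ denote Hausdorff distance in any fixed norm on $\mathbb R^C$.

**Theorem 4.4.** *If a generic game has a masked equalizer, then there are $c>0$ and $\rho\in(0,1)$ such that $\operatorname{dist}(P_m,P_\infty)\geq c\rho^m$ for all $m$.*

*Proof.* Let $z\in E_S$ be masked and let $Q=\operatorname{conv}\pi(N(S))$, a nonempty polytope. Some regret is positive at $z$, so $\pi(z)\notin Q$ by Proposition 2.1. We claim there are a set $M$ masking $z$ and an affine function $\lambda$ on $\mathbb R^C$ such that
$$\lambda\leq0\text{ on }Q,\qquad\lambda=0\text{ on }\pi(M),\qquad\lambda(\pi(z))>0.$$

If $\pi(z)$ is outside the affine hull of $Q$, take $M=N(S)$ and choose $\lambda$ vanishing on $Q$. Otherwise $\pi(z)$ violates an inequality $\lambda\leq0$ defining a facet of $Q$. Let $M=\{x\in N(S)\mid\lambda(\pi(x))=0\}$. Then $\pi(M)\cup\{\pi(z)\}$ has the same affine hull as $Q$.

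Suppose this $M$ does not mask $z$. Then $r_b$ vanishes on $M$ for some better reply $b$ to $z$. Since $z$ is masked, some $y\in N(S)$ has $r_b(y)<0$. Choose $a\in S$ and a linear form $\ell$ with $\ell(z)=0\neq\ell(y)$. By Proposition 2.1, $\ell(x)(f_b(x)-f_a(x))$ is a linear function of $\pi(x)$. It vanishes on $\pi(M)\cup\{\pi(z)\}$ but not at $\pi(y)\in Q$. This contradiction proves the claim.

Now regard $h=\sum_{a\in S}r_a$ as a linear function on $\mathbb R^C$. It vanishes on $Q$ and at $\pi(z)$. By quasi-strictness it is negative at $\pi(x)$ for each of the finitely many $x\in N\setminus N(S)$. So for large $K$ the affine function $\lambda+Kh$ is nonpositive on $P_\infty$. At the outcome distribution of the measure $\mu_m$ from Lemma 4.3, it equals $c\rho^m\lambda(\pi(z))$. Dividing by its Lipschitz constant gives the bound. ∎

Quasi-strictness cannot be dropped from this theorem.

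*Example 4.5.* Take two players and strategies $0,1,2,3$, with $f_0=0$ and $f_a=x_0+x_a-(x_1+x_2+x_3)$ for $a\geq1$. The symmetric equilibria are $e_1,e_2,e_3$, the point $w=\frac15(2,1,1,1)$, and, for $b\geq1$, the uniform distribution $y^b$ on the three strategies other than $b$. The remaining equalizers are $e_0$ and the uniform distributions on two or three of the strategies $1,2,3$. The set $\{y^1,y^2,y^3\}$ masks $e_0$, so the hierarchy does not terminate.

Nevertheless $P_3=P_\infty$. Let $\mu\in A_3$. Inequality (2) with $p=1$ and $b=0$ shows that $\mu$ is concentrated on $N\cup\{e_0\}$. With $p=x_0$ and $b\geq1$ it gives $\mu(y^b)\geq9\mu(e_0)$. We can therefore eliminate $e_0$ without changing the outcome distribution, using the identity
$$\pi(e_0)+9\sum_{b=1}^3\pi(y^b)=25\,\pi(w)+\sum_{a=1}^3\pi(e_a).$$

## 5 Termination

Both converses to Lemma 4.3 begin by isolating a maximal support among the non-Nash equalizers in use. For nonempty $S\subseteq[k]$ put
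$$J(S)=\{b\in[k]\mid r_b(x)=0\text{ for all }x\in N(S)\},$$
so that $J(S)=[k]$ when $N(S)$ is empty. By Definition 4.1, for $z\in E_S\setminus N$,
$$z\text{ is masked}\iff r_b(z)\leq0\text{ for all }b\in J(S).\tag{3}$$

**Lemma 5.1.** *Let $m\geq n+1$ and $\mu\in A_m\setminus\Delta(N)$. There are a nonempty set $S\subsetneq[k]$ and a probability measure $\nu$ on $E_S\setminus N$ such that*
$$\int p\,r_b\,d\nu\leq0$$
*for all $b\in J(S)$ and all polynomials $p$ of degree at most $m-|S|$ with nonnegative coefficients.*

*Proof.* By Theorem 3.2 we have $\mu(E_S\setminus N)>0$ for some $S$. Take such an $S$ maximal under inclusion. An equalizer with full support is an equilibrium, so $S\neq[k]$. Write $x^S=\prod_{a\in S}x_a$, and let $\nu$ be the normalized restriction of $x^S\,d\mu$ to $E_S\setminus N$.

Apply (2) to the polynomial $x^Sp$. Only equalizers whose support contains $S$ contribute. Those which are equilibria have $r_b=0$. Those which are not equilibria and have support larger than $S$ form a null set. What remains is a positive multiple of $\int p\,r_b\,d\nu$. ∎

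### 5.1 The two-player case

With two players the $f_a$ are linear, so an average of equalizers with a common support is again an equalizer. This lets us treat every game, generic or not.

**Theorem 5.2.** *For $n=2$ the following are equivalent:*

1. *the hierarchy terminates;*
2. *the hierarchy terminates by order $\max\{3,k-1\}$;*
3. *there is no masked equalizer.*

*Proof.* The second statement implies the first, which implies the third by Lemma 4.3. Assume the third, put $m=\max\{3,k-1\}$, and suppose $A_m\neq\Delta(N)$. Take $S$ and $\nu$ from Lemma 5.1.

Suppose first that $|S|=k-1$, and let $b$ be the missing strategy. It is the only possible better reply on $E_S$, so $r_b>0$ throughout the nonempty set $E_S\setminus N$. Nothing is masked, so $b\in J(S)$ by (3). Lemma 5.1 with $p=1$ gives a contradiction.

Hence $|S|\leq k-2$, and we may use $p=x_a$ in Lemma 5.1. For $a\in S$ define
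$$y^a=\frac{\int x_a\,x\,d\nu(x)}{\int x_a\,d\nu(x)}.$$
This point has support $S$ and satisfies the linear equations defining $E_S$, so $y^a\in E_S$. On $E_S$ the regret $r_b$ agrees with the linear form $f_b-f_a$. Therefore
$$r_b(y^a)=\frac{\int x_a\,r_b\,d\nu}{\int x_a\,d\nu}\leq0\qquad\text{for all }b\in J(S).$$

Since $y^a$ is not masked, (3) shows that it is an equilibrium. It thus belongs to $N(S)$, and by the definition of $J(S)$ these inequalities are equations:
$$\int x_a\,r_b\,d\nu=0\qquad\text{for all }a\in S,\ b\in J(S).$$
On $E_S$ the function $r_b$ is a linear combination of the $x_a$ with $a\in S$. Consequently $\int r_b^2\,d\nu=0$ for all $b\in J(S)$. By (3), $\nu$-almost every point is masked, a contradiction. ∎

**Proposition 5.3.** *For every $k\geq2$ there is a generic symmetric bimatrix game with $k$ strategies whose hierarchy first terminates at order $\max\{3,k-1\}$. For $k\geq4$ it can be chosen so that $P_{k-2}\neq P_\infty$.*

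*Proof.* For $k\leq3$ take the identity matrix. Every equalizer is a quasi-strict equilibrium, so the hierarchy terminates by order $3$. The uniform measure on the edge joining $e_1$ and $e_2$ satisfies (1) with $m=2$.

For $k\geq4$ take Example 2.7, which has no masked equalizer. Give mass $\varepsilon$ to $u_{[k-1]}$ and divide the rest equally among the $u_T$ with $|T|=k-2$. For a monomial $p$ of degree $k-2$, inequality (2) has a positive term only if $b=k$ and $p$ involves only stags. The variables of $p$ then lie in some $T$ of size $k-2$, and $u_T$ contributes a negative term. So for small $\varepsilon>0$ this measure lies in $A_{k-2}$.

Under its outcome distribution the hare is never used, and the players match with probability less than $\frac1{k-2}$. Under any mixture of symmetric equilibria avoiding the hare, they match with probability at least $\frac1{k-2}$. ∎

The criterion also settles the complexity of termination. Our reduction is in the spirit of Gilboa and Zemel [1]. It uses the Motzkin–Straus Theorem [4]: if a graph has adjacency matrix $D$ and clique number $\omega$, then the maximum of $y^TDy$ over probability vectors $y$ is $1-1/\omega$.

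**Theorem 5.4.** *Deciding whether the hierarchy terminates for a symmetric bimatrix game with rational payoffs is coNP-complete.*

*Proof.* By Theorem 5.2, failure to terminate is certified by the support of a masked equalizer, its set of better replies, and the support of one masking equilibrium per better reply. To check the certificate we test feasibility of at most $k+1$ systems of weak and strict linear inequalities. So the problem is in coNP.

For hardness, take a graph with vertex set $V\neq\emptyset$ and an integer $\kappa\geq2$. Use two strategies $v^+,v^-$ for each $v\in V$ and two further strategies $s,t$. Writing $y_v=x_{v^+}+x_{v^-}$, put
$$f_{v^\pm}=(Dy)_v,\qquad f_s=1-\frac1\kappa,\qquad f_t=2\sum_v(x_{v^+}-x_{v^-}).$$

Suppose $\omega<\kappa$. An equalizer with $y\neq0$ has payoff $y^TDy/\sum_vy_v\leq1-1/\omega<f_s$, so it is not an equilibrium. When $y=0$ we have $f_t<f_s$. Thus $N=\{e_s\}$, nothing is masked, and the hierarchy terminates.

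Suppose $\omega\geq\kappa$, and let $y$ be uniform on a maximum clique. Then $(Dy)_v\leq1-1/\omega$ for all $v$, with equality on the clique. Splitting each $y_v$ evenly between $v^+$ and $v^-$ gives an equilibrium $x$ with $r_t(x)<0$. Putting all of each $y_v$ on $v^+$ gives an equalizer whose only better reply is $t$. It is masked by $\{x\}$, so the hierarchy does not terminate. ∎

When $E$ is finite we can say how quickly each equalizer disappears. Each $E_S$ is convex, so it then has at most one point. Let $F(z,b)$ be the set of $x\in E$ with $\operatorname{supp}x\supsetneq\operatorname{supp}z$ and $r_b(x)<0$. Put $\theta=0$ on $N$. For $z\in E\setminus N$ define, by downward induction on supports,
$$\theta(z)=\max_{b:\,r_b(z)>0}\ \max_{q\in\Delta(\operatorname{supp}z)}\ \min_{x\in F(z,b)}\Big[\theta(x)+\sum_{a\in\operatorname{supp}z}q_a\log\frac{z_a}{x_a}\Big],$$
where an empty minimum is $\infty$. Taking $q=z$ shows that $\theta(z)>0$. In Example 2.6 we get $\theta(e_1)=\log2$ and $\theta(e_3)=\infty$.

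**Theorem 5.5.** *Let $n=2$ and let $E$ be finite. There are $c,c'>0$ such that for all $z\in E$ and $m\geq\max\{3,k-1\}$,*
$$c\,e^{-m\theta(z)}\leq\max_{\mu\in A_m}\mu(z)\leq c'e^{-m\theta(z)},$$
*where $e^{-\infty}=0$.*

*Proof.* The upper bound is trivial on $N$. For $z\notin N$ we use downward induction on supports. Let $b$ and $q$ attain the maxima defining $\theta(z)$. Since $m\geq|\operatorname{supp}z|$, there is a monomial $x^\beta$ of degree $m$ which involves exactly the variables in $\operatorname{supp}z$ and has $|\beta_a-mq_a|\leq k$ for each of them. Inequality (2) gives
$$\mu(z)\,r_b(z)\leq\sum_{x\in F(z,b)}\mu(x)\,\frac{x^\beta}{z^\beta}\,|r_b(x)|.$$
By induction each term is at most a constant times $\exp\big(-m\theta(x)-m\sum_aq_a\log(z_a/x_a)\big)$, which is at most $e^{-m\theta(z)}$.

For the lower bound, give each $x\in E$ the weight $w(x)=\varepsilon^{k-|\operatorname{supp}x|}e^{-m\theta(x)}$, where $0<\varepsilon<1$. Consider the sum $\sum_xw(x)x^\beta r_b(x)$ for a monomial of degree $m$. Suppose $z$ contributes a positive term. Taking $q=\beta/m$ in the definition of $\theta(z)$ yields an $x\in F(z,b)$ with
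$$w(z)z^\beta\leq\varepsilon\,w(x)x^\beta.$$
So for small $\varepsilon$, chosen independently of $m$, each positive term is at most $1/|E|$ times the absolute value of some negative term. The sum is then nonpositive, and the normalized weights lie in $A_m$. The total weight is positive and at most $|E|$, so we may take $c=\varepsilon^k/|E|$. ∎

### 5.2 Any number of players

With more players we cannot average equalizers. We use polynomials of high degree to emphasize large regrets instead. Fix $L>0$ so large that all the polynomials
$$g_{ab}=L\Big(\sum_cx_c\Big)^{n-1}+f_b-f_a$$
have nonnegative coefficients. At an equalizer with $x_a>0$ we have $g_{ab}=L+r_b\geq0$. Hence at every equalizer, for all $b$ and all integers $t\geq0$,
$$r_b\,(L+r_b)^t\geq-L^{t+1}.\tag{4}$$

**Theorem 5.6.** *If $E$ is finite, then the hierarchy terminates if and only if there is no masked equalizer.*

*Proof.* One direction is Lemma 4.3. Suppose nothing is masked. By (3), each $z\in E\setminus N$ has a better reply in $J(\operatorname{supp}z)$. By (4) and finiteness of $E$, there is a $t$ such that
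$$\sum_{b\in J(\operatorname{supp}z)}r_b(z)\,(L+r_b(z))^t>0\qquad\text{for all }z\in E\setminus N.$$
Let $m=\max\{n+1,\ k+t(n-1)\}$. If $A_m\neq\Delta(N)$, take $S$ and $\nu$ from Lemma 5.1 and fix $a\in S$. Apply that lemma with $p=g_{ab}^t$ and sum over $b\in J(S)$. The result says that the positive function displayed above has nonpositive integral, a contradiction. ∎

Combining our results gives the full statement for generic games.

**Theorem 5.7.** *For a generic game the following are equivalent:*

1. *the hierarchy terminates;*
2. *$P_m=P_\infty$ for some $m$;*
3. *whenever $U\neq\emptyset$ is the intersection of the supports of one or more symmetric equilibria, every symmetric equilibrium of $\Gamma|U$ is an equilibrium of $\Gamma$.*

*If they fail, there are $c_1,c_2>0$ and $\rho_1,\rho_2\in(0,1)$ such that for all $m$,*
$$c_1\rho_1^m\leq\operatorname{dist}(P_m,P_\infty)\leq c_2\rho_2^m.$$

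*Proof.* By Proposition 4.2 the third statement says that nothing is masked. It implies the first by Theorem 5.6, and the first clearly implies the second. Theorem 4.4 shows that the second implies the third, and also gives the lower bound.

For the upper bound let $m\geq n+1$, $\mu\in A_m$, and $z\in E\setminus N$. Choose $a\in\operatorname{supp}z$ and a better reply $b$ to $z$. Apply (2) with $p=x_ag_{ab}^t$, where $t=\lfloor(m-1)/(n-1)\rfloor$. By (4),
$$\mu(z)\,z_a\,r_b(z)\,(L+r_b(z))^t\leq L^{t+1}.$$
Summing the resulting bounds over the finitely many $z$ shows that $\mu(E\setminus N)$ decays exponentially in $m$, uniformly in $\mu$. Enlarging $c_2$ covers the orders $m\leq n$. ∎

For instance, a generic game with a unique symmetric equilibrium has a terminating hierarchy exactly when that equilibrium stays unique after the unused strategies are deleted.

Theorem 5.6 is weaker than Theorem 5.2 in two ways: it gives no bound on the order, and it assumes that $E$ is finite. The first difference is unavoidable for $n\geq3$, and the second for $n\geq4$.

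*Example 5.8.* Let $n\geq3$, $k=4$, and $0<\gamma\leq\frac12$. Writing $\tau=x_1-x_2$, put
$$f_1=0,\qquad f_2=\frac{\tau^2-\gamma^2}2,\qquad f_3=\tau-\frac\gamma2,\qquad f_4=-\tau-\frac\gamma2+\frac\gamma4(x_3+x_4).$$

We first check that $E$ is finite. An equalizer using both $1$ and $2$ has $\tau=\pm\gamma$. Then $f_3$ and $f_4$ are nonzero, so it is one of the points $z^\pm=\frac12(1\pm\gamma,1\mp\gamma,0,0)$. At these points
$$r_3(z^+)=r_4(z^-)=\frac\gamma2,\qquad r_3(z^-)=r_4(z^+)=-\frac{3\gamma}2,$$
so neither is an equilibrium. An equalizer using both $3$ and $4$ would have $0<\tau\leq\gamma/8$. It would then use $1$ although $f_3<f_1$, which is impossible. All other equalizers lie on the four remaining edges, and on each of these the relevant payoff difference is a nonconstant polynomial.

Next we find the equilibria. If $x_1=x_2=0$, then $1$ is a better reply. If $x_1=0<x_2$, then either $f_2<f_1$, or $x_2\geq\gamma$ and $f_2\leq x_2-\gamma<f_4$. If $x_2=0<x_1$, then $f_4<f_1$, and equilibrium forces $x=(\frac\gamma2,0,1-\frac\gamma2,0)$. This equilibrium is quasi-strict and remains unique in $\Gamma|\{1,3\}$. So the game is generic, and its hierarchy terminates by Theorem 5.7.

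On the other hand, (2) shows that $\frac12(\delta_{z^+}+\delta_{z^-})\in A_m$ whenever $\big(\frac{1+\gamma}{1-\gamma}\big)^m\leq3$. This holds for all $m\leq1/(4\gamma)$. The measure gives no mass to the equilibrium and its outcome distribution uses strategy $2$, so $P_m\neq P_\infty$ at these orders. As $\gamma\to0$, termination occurs arbitrarily late.

*Example 5.9.* Let $n\geq4$. With $\tau=x_1-x_2$, put
$$f_1=f_2=0,\qquad f_3=\tau^3+2(x_3+x_4),\qquad f_4=-\tau+x_3+x_4.$$
If $x_3+x_4>0$, then $f_3$ or $f_4$ is positive. It follows that the only symmetric equilibria are $e_3$ and $(\frac12,\frac12,0,0)$. All regrets vanish at the latter, so nothing is masked.

Every point of the edge joining $e_1$ and $e_2$ is an equalizer. Let $y$ and $z$ be the points of this edge with $\tau=\gamma$ and $\tau=-\frac12$, and give them weights proportional to $1$ and $\gamma^2$. The nontrivial inequalities (2) are
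$$\gamma^3y^\beta-\tfrac18\gamma^2z^\beta\leq0,\qquad-\gamma y^\beta+\tfrac12\gamma^2z^\beta\leq0,$$
for monomials of degree $m$ in $x_1,x_2$. Both hold when $0<\gamma\leq4^{-m}/8$. So the hierarchy does not terminate.

## 6 Conclusion

Exchangeable equilibria enforce the two halves of Nash's conditions differently. Indifference among the strategies in use holds exactly once there is one more copy of the game than there are players. Optimality against unused strategies may hold only in the limit. With two players, or with finitely many equalizers, this happens precisely when some equalizer is masked.

Two cases remain open. For three or more players and infinitely many equalizers, the absence of masking is necessary for termination but we have no criterion. Example 5.9 suggests that one must compare the orders to which regrets vanish at equilibria. For games which are not generic, we have also not determined when $P_m$ reaches $P_\infty$, and Example 4.5 shows that the answer differs from the one for $A_m$. In particular, we do not know whether for every two-player game this happens by an order depending only on $k$ or not at all.

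## References

[1] I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior*, 1:80–93, 1989.

[2] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[3] J. B. Lasserre. Semidefinite programming vs. LP relaxations for polynomial programming. *Mathematics of Operations Research*, 27:347–360, 2002.

[4] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[5] J. F. Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

[6] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121, 2014.

[7] K. H. Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. *Journal of Economic Theory*, 78:130–156, 1998.

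[8] N. D. Stein. *Exchangeable Equilibria*. PhD thesis, Massachusetts Institute of Technology, 2011.

[9] N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Exchangeable equilibria, Part I: symmetric bimatrix games. arXiv:1307.3586, 2013.

[10] N. D. Stein, P. A. Parrilo, and A. Ozdaglar. A new proof of Nash's Theorem via exchangeable equilibria. arXiv:1005.3045, 2010. Reissued with an erratum as *A partial proof of Nash's Theorem via exchangeable equilibria*.

[11] L. F. Vargas. On the hardness of deciding the finite convergence of Lasserre hierarchies. Preprint, 2024.

[12] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
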